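\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[sort&compress,comma,square,numbers]{natbib}

\newcommand{\Mgc}{\textsc{MGC}}
\newcommand{\Dcorr}{\textsc{Dcorr}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\I}{\boldsymbol{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\newcommand{\irr}{\operatorname{irr}}
\newcommand{\Eh}{\hat{E}}

\newtheorem{thm}{Theorem}
\newtheorem*{thm*}{Theorem}
\newtheorem*{defi*}{Definition}
\newtheorem{lem}{Lemma}

\begin{document}

\title{\bf From Distance Matrices to Gaussian Block Models, with an Inverse Theorem for Multiscale Graph Correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Distance correlation, the Multiscale Graph Correlation (\Mgc) and many other dependence measures see the data only through two distance matrices. We determine what these matrices can look like. If each marginal distance has tails lighter than Poisson, then in any dimension and under any dependence the population splits into a bounded number of blocks, given which the pairs of distances are approximately independent bivariate normal vectors. No independence or mixing of coordinates is assumed, and the Poisson threshold is sharp. For homogeneous high-dimensional marginals, such as spheres and cubes, we deduce the possible limits of the local correlations and find exactly which feature of the joint distribution they identify. We also obtain an inverse theorem: \Mgc~stays away from zero if and only if some subpopulation of non-vanishing probability has non-vanishing distance correlation, which on spheres means a linear relationship. In the same regime one local correlation detects the dependence from order $1/\Mgc$ observations. No polynomial statistic of bounded degree improves on this order, and no distance-based test improves on its square root.
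\end{abstract}

\section{Introduction}

Suppose $(X_i,Y_i)$, $i=1,\ldots,n$, are \emph{iid} copies of a pair $(X,Y)$ with distribution $P$, and we wish to decide between
\begin{align*}
&H_0: P=P_X\otimes P_Y,\\
&H_A: P\neq P_X\otimes P_Y.
\end{align*}
When the observations are long vectors, images or networks, a common first step is to reduce the sample to the two matrices $d_X(X_i,X_j)$ and $d_Y(Y_i,Y_j)$. Whatever is lost in this step is lost to every test that follows. One would therefore like to know which joint laws the two matrices can have, and what kind of relationship makes them dependent.

Distance correlation (\Dcorr) \cite{SRB,Lyons} and its kernel equivalent \cite{Sejdinovic} correlate the two matrices after centering, and the Heller--Heller--Gorfine test \cite{HHG} compares their ranks. Shen, Priebe and Vogelstein \cite{SPV}, building on \cite{Vogelstein}, restrict distance correlation to nearest neighbors at every pair of scales, and define \Mgc~as the largest of these local correlations. Similar neighborhood scores are used to compare learned representations \cite{Huh}. The conclusion of \cite{SPV} asks whether the local correlations characterize the joint distribution, what the optimal scale says about the geometry of the dependence, and when one method dominates another in power. High-dimensional data with small samples are singled out there as a main application.

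The existing theory for that regime \cite{HMN,SR13,Zhu,Chakraborty} rests on limit theorems across coordinates. Its main finding is that \Dcorr~reduces to a measure of linear correlation, and that nonlinear effects return only at sample sizes growing with the dimension \cite{Zhu,Gao}. To obtain limit distributions at fixed $n$, the two centered distance matrices are taken to be jointly normal in the limit. This is Assumption D3 of \cite{Zhu}, justified there by weak dependence among coordinates. It restricts the very dependence being tested, and it already fails for $Y=\pm X$ with a random sign.

Other results describe a single matrix. Gram matrices are close to Gaussian for spherical data \cite{BDER}, inner products of log-concave vectors are treated in \cite{JLV}, and distance matrices of given mixtures are analyzed in \cite{CSV}. The theorem of Diaconis and Freedman \cite{DF} needs little structure, but it concerns projections on typical directions, and another data point need not be a typical direction. The Dovbysh--Sudakov theorem \cite{DS} describes exchangeable Gram arrays with finite diagonal. At the scale on which high-dimensional distances fluctuate, the diagonal diverges.

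In this paper we prove a structure theorem that needs only a tail bound on each marginal distance. It says that the two matrices are close to a correlated Gaussian block model, with a number of blocks that depends neither on the dimension nor on the relationship between $X$ and $Y$. Normality does not come from summing many small terms. We show that on a Szemer\'edi partition the cumulants of an inner product become positive semidefinite kernels. They cannot cancel one another, so any cumulant beyond the second would force a tail of at least Poisson weight. We then use the theorem to address the three questions of \cite{SPV} for arbitrary couplings of homogeneous high-dimensional marginals.

Section~\ref{sec:block} states the block model theorem and its sharpness. Section~\ref{sec:pop} describes the population local correlations, the optimal scale and the inverse theorem. Section~\ref{sec:power} compares testing powers, Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes. The proofs are in Appendix~\ref{app:proofs}, and the distributions used as examples are in Appendix~\ref{app:ex}.

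\section{Block Structure of Distance Matrices}
\label{sec:block}

\subsection{Review of Distance and Local Correlations}

Throughout, distances are of negative type:
\[
d_X(x,x')=\tfrac12\|\phi(x)-\phi(x')\|^2,\qquad d_Y(y,y')=\tfrac12\|\psi(y)-\psi(y')\|^2
\]
for measurable maps $\phi,\psi$ into separable real Hilbert spaces. This covers Euclidean, squared Euclidean, $\ell_1$, Hamming and kernel distances \cite{Lyons,Sejdinovic}. Primes denote independent copies of $(X,Y)$, and $\|\cdot\|_m$ is the $L^m$ norm. We assume finite mean distances and write
\[
D^X=d_X(X,X')-E\,d_X(X,X'),\qquad D^X_{ij}=d_X(X_i,X_j)-E\,d_X(X,X'),
\]
and likewise for $Y$. Let $\Sigma^X,\Sigma^Y$ be the covariance operators of $\phi(X),\psi(Y)$, and let $C$ be their cross-covariance operator. The distance covariance is the mean product of the doubly centered distances. In Hilbert--Schmidt norm,
\[
dCov(X,Y)=\|C\|^2,\qquad dVar(X)=\|\Sigma^X\|^2,\qquad dCorr(X,Y)=\frac{\|C\|^2}{\|\Sigma^X\|\,\|\Sigma^Y\|}.
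\]

We take the local versions from \cite[Theorem 1]{SPV}. Let $\I^\rho_{x,x'}$ indicate that the closed ball about $x$ of radius $d_X(x,x')$ has probability at most $\rho$, and define $\I^\sigma_{y',y}$ in the same way. The local covariance at scale $(\rho,\sigma)$ is
\begin{align*}
dCov^{\rho,\sigma}(X,Y)=Cov\Big(&\big(d_X(X,X')-d_X(X,X'')\big)\I^\rho_{X,X'},\\
&\big(d_Y(Y',Y)-d_Y(Y',Y''')\big)\I^\sigma_{Y',Y}\Big).
\end{align*}
Dividing by $\{dCov^{\rho,\rho}(X,X)\,dCov^{\sigma,\sigma}(Y,Y)\}^{1/2}$ gives the local correlation $dCorr^{\rho,\sigma}(X,Y)$, which equals \Dcorr~at $\rho=\sigma=1$. Population \Mgc~is the largest local correlation after the smallest scales are excluded. In \cite{SPV} they are excluded by a cutoff on the local variances. Here we fix $\rho_0\in(0,1/2]$ and maximize over $[\rho_0,1]^2$.

\subsection{The Gaussian Block Model}

Consider a finite partition of the joint sample space into blocks of positive probability, ignoring null sets. The \emph{label} of an observation is the block containing it. Write $E_a$ for expectation given that an observation has label $a$, and $E_{ab}$ for expectation given that two independent observations have labels $a$ and $b$. Let $\Sigma^X_a,\Sigma^Y_a,C_a$ be the covariance operators within block $a$.

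\begin{defi*}
For blocks $a$ and $b$ put
\[
\mu_{ab}=(E_{ab}\,d_X,\ E_{ab}\,d_Y),\qquad
\Gamma_{ab}=\begin{pmatrix}\ip{\Sigma^X_a}{\Sigma^X_b}&\ip{C_a}{C_b}\\[2pt] \ip{C_a}{C_b}&\ip{\Sigma^Y_a}{\Sigma^Y_b}\end{pmatrix}.
\]
An array $(G_{ij})_{i<j\le n}$ follows the Gaussian block model with labels $a_1,\ldots,a_n$ if, given the labels, its entries are independent with $G_{ij}\sim\mathcal N(\mu_{a_ia_j},\Gamma_{a_ia_j})$.
\end{defi*}

The matrix $\Gamma_{ab}$ is positive semidefinite, because it is the covariance of the two inner products after each feature vector is centered in its own block. The entries of $\Gamma_{aa}$ are the distance variances and the distance covariance of block $a$. Our main result is that this model is universal.

\begin{thm}
\label{thm:main}
Let $(\beta_m)$ be positive numbers with $\beta_m=o(m/\log m)$. For every $n\ge2$ and $\epsilon>0$ there is an integer $M=M(\beta,n,\epsilon)$ with the following property. Take any two spaces with distances of negative type, and any joint distribution satisfying
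\begin{equation}
\label{eq:tail}
\|D^X\|_m\le\beta_m\quad\text{and}\quad\|D^Y\|_m\le\beta_m\qquad\text{for }m=1,\ldots,M.
\end{equation}
Then there are a partition into at most $M$ blocks, and a coupling of the sample with a Gaussian block model having the same labels, such that
\[
\sum_{i<j\le n}E\,\big\|\big(d_X(X_i,X_j),\,d_Y(Y_i,Y_j)\big)-G_{ij}\big\|^2\le\epsilon^2 .
\]
Any one prescribed event can be made a union of blocks.
\end{thm}

Condition \eqref{eq:tail} involves only the marginals. For Euclidean distance, standard concentration inequalities \cite{BLM} give it with $\beta_m=K\sqrt m$, with $K$ free of the dimension, for $1$-Lipschitz images of standard normal vectors and for vectors with independent coordinates in $[-1,1]$. Adding a signal of bounded norm only changes $K$, even if the signal depends on the noise. When the dimension is fixed, the blocks can be small cells and the Gaussian part is negligible. When it is large, no bounded number of cells need be small, and the theorem says that all the variation they leave unresolved is normal.

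The approximation carries over to any procedure based on distances. Suppose each distance is jittered by independent $\mathcal N(0,s^2)$ noise. Since $\mathcal N(x,s^2I)$ and $\mathcal N(y,s^2I)$ are within $\|x-y\|/s$ in total variation, the jittered data and the jittered model are within $\epsilon/s$. The same bound then holds for the joint law of all sample local correlations, the estimated optimal scale, and any permutation p-value computed from the distances.

\subsection{Sharpness of the Tail Condition}

The $L^m$ norm of a Poisson variable has order $m/\log m$. This growth is exactly where the conclusion breaks down.

\begin{thm}
\label{thm:sharp}
For every $\delta>0$, Theorem~\ref{thm:main} is false for $\beta_m=\delta m/\log(m+1)$. It fails already for $n=2$, $X=Y$ and a multiple of the Hamming distance.
\end{thm}

The threshold enters through Ostrovskii's extension of the Marcinkiewicz theorem \cite{Ostrovskii}, of which \cite{EF} gives a short proof.

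\begin{thm*}[Ostrovskii]
Suppose the characteristic function $f$ of a distribution on $\Real$ is entire, has no zeros, and satisfies $\log^+\log\max_{|z|=u}|f(z)|=o(u)$ as $u\to\infty$. Then the distribution is normal, possibly with variance zero.
\end{thm*}

A tail bound says nothing about zeros, so the work lies in excluding them. We use the regularity and counting lemmas \cite{Szemeredi,LS}, and the fact that products of inner products have non-negative mean, which also underlies the Welch bounds \cite{Welch}. The new steps are Lemmas~\ref{lem:psd} and~\ref{lem:vanish}, which transfer this positivity from moments to conditional cumulants and deduce that the cumulant series converges everywhere.

\section{Population \Mgc~in High Dimension}
\label{sec:pop}

\subsection{Homogeneous Marginals}

We now consider a sequence of joint distributions $P_\nu$, typically of growing dimension. Limits are taken as $\nu\to\infty$ with $n$ fixed, and the index $\nu$ is usually suppressed. Distances are scaled so that $D^X$ and $D^Y$ have variance one, which changes no correlation. For a kernel $f$, let $\|f\|_{\op}$ be the supremum of $E[f(X,X')g(X)g'(X')]$ over $\|g\|_2,\|g'\|_2\le1$.

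\begin{defi*}
The sequence of marginals of $X$ is homogeneous if
\begin{align*}
&1)\ \ \limsup\nolimits_\nu\|D^X\|_m\text{ is finite for every $m$ and is }o(m/\log m),\\
&2)\ \ \|D^X\|_{\op}\to0\ \text{ and }\ \|(D^X)^2-1\|_{\op}\to0.
\end{align*}
\end{defi*}

By the second condition, distances between any two sizable sets have the same mean and variance as in the whole population. Thus there are no visible clusters or hubs. With Euclidean distance and dimension tending to infinity, examples include the uniform distributions on the sphere and on $\{-1,1\}^p$, and centered normal vectors of bounded condition number rescaled to unit length (Appendix~\ref{app:ex}). Nothing is assumed about how $X$ and $Y$ are coupled.

\begin{defi*}
Let $w,w_1,w_2,\ldots$ be iid in the unit ball of $\ell^2$. In the overlap model directed by $w$, the pairs $(U_{ij},V_{ij})$, $i<j$, are conditionally independent given the $w_i$, each standard bivariate normal with correlation $\ip{w_i}{w_j}$. The overlap is $R=\ip{w_1}{w_2}$.
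\end{defi*}

\begin{thm}
\label{thm:overlap}
\leavevmode
\begin{description}
\item[(a)] Suppose both marginals are homogeneous. Then every subsequence has a further subsequence along which $(D^X_{ij},D^Y_{ij})_{i<j\le n}$ converges in distribution, for every $n$, to an overlap model.
\item[(b)] Every overlap model is such a limit, with $X$ and $Y$ uniform on Euclidean spheres.
\end{description}
\end{thm}

The vector $w_i$ is the limit of the cross-covariance operator $C_a$ of the block containing observation $i$. So $R$ measures how far the trends followed by two observations agree. Mixtures of standard bivariate normal laws also arise in the theorem of Sarmanov and Bratoeva \cite{SB}, which assumes a diagonal Hermite expansion. Here that expansion is a conclusion, and the mixing variable is identified.

For the rest of the main text, both marginals are homogeneous and we pass to a subsequence as in part (a). Note that
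\begin{equation}
\label{eq:theta}
0\le E R^j=\|E\,w^{\otimes j}\|^2\le\theta:=\max\{ER,\,ER^2\}\qquad\text{for all }j\ge1 .
\end{equation}

\subsection{Local Correlations and Optimal Scale}

Let $\Phi$ be the standard normal distribution function and $H_j$ the orthonormal Hermite polynomials. For a standard normal $U$, set
\[
f_\rho(u)=u\,\I(\Phi(u)\le\rho),\qquad b_j(\rho)=\frac{E[f_\rho(U)H_j(U)]}{\sqrt{Var\,f_\rho(U)}},\qquad\text{so that }\sum_{j\ge1}b_j(\rho)^2=1 .
\]

\begin{thm}
\label{thm:map}
Uniformly on compact subsets of $(0,1]^2$,
\[
dCorr^{\rho,\sigma}(X,Y)\to c(\rho,\sigma)=\sum_{j\ge1}b_j(\rho)\,b_j(\sigma)\,ER^j .
\]
The function $c$ and the distribution of $R$ determine each other.
\end{thm}

This answers the first question of \cite{SPV} in the present regime. The local correlations retain the law of one scalar, and nothing else about the joint distribution. \Dcorr~retains only its mean, $c(1,1)=ER$. Population \Mgc~converges to $c^*=\max_{[\rho_0,1]^2}c$, which the next theorem locates within a factor $2\pi-2<4.3$.

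\begin{thm}
\label{thm:scale}
\leavevmode
\begin{description}
\item[(a)] $\theta/(2\pi-2)\le c(\frac12,\frac12)\le c^*\le\theta$.
\item[(b)] Some optimal scale has $\rho=\sigma$, and $0\le c^*-c(1,1)\le2E\max\{-R,0\}$. In particular the global scale is optimal if $R\ge0$ almost surely. It is not optimal if $ER^2>(\pi-2)ER$.
\end{description}
\end{thm}

Hence a local scale can beat the global one only if the population contains opposing trends, which cancel in \Dcorr.

\subsection{The Inverse Theorem}

For an event $S$ in the joint sample space, let $dCorr(X,Y\mid S)$ be the distance correlation of the conditional distribution given $S$.

\begin{thm}
\label{thm:inverse}
\leavevmode
\begin{description}
\item[(a)] If $c^*>0$, there are events $S_\nu$ with
\[
\liminf P(S_\nu)\ge c^*/4\qquad\text{and}\qquad\liminf dCorr(X,Y\mid S_\nu)\ge c^*/2 .
\]
\item[(b)] Conversely, if events $S_\nu$ satisfy $\liminf P(S_\nu)\ge s>0$ and $\liminf dCorr(X,Y\mid S_\nu)\ge r>0$, then $c^*\ge s^2r^2/(2\pi-2)$.
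\item[(c)] The two limiting distance matrices are independent for every $n$ if and only if $c^*=0$.
\end{description}
\end{thm}

For $X$ and $Y$ uniform on the unit spheres of $\Real^p$ and $\Real^q$, the proof also gives
\begin{equation}
\label{eq:linear}
dCorr(X,Y\mid S)=\sqrt{pq}\,\big\|E(XY^{\mathsf T}\mid S)\big\|^2+o(1)
\end{equation}
whenever $P(S)$ stays away from zero. So if the nearest neighbor graphs of two such vectors agree more often than chance in the limit, at any fixed sample size, then $X$ and $Y$ are linearly correlated on a fixed fraction of the population.

\section{Sample Local Correlations and Testing Power}
\label{sec:power}

Following \cite{SPV}, subtract from each $d_X(X_i,X_j)$, $i\ne j$, the mean of the off-diagonal entries in column $j$. Let $A^k_{ij}$ be the result if $X_i$ is one of the $k-1$ other points nearest to $X_j$, and zero otherwise. Define $B^l_{ij}$ from $Y$ in the same way. With $\Eh$ the average over $i\ne j$, the sample local covariance is
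\[
dCov^{k,l}_n=\Eh(A^k_{ij}B^l_{ji})-\Eh(A^k_{ij})\,\Eh(B^l_{ij}).
\]
The sample local correlation $dCorr^{k,l}_n$ is normalized as before. We set it to zero if either local variance is below $1/10$.

Let $Q_1$ be the limit law of $(D^X_{ij},D^Y_{ij})_{i<j\le n}$. Let $Q_0$ be the limit under the product of the marginals, in which all entries are \emph{iid} standard normal. Write $E_1$ and $E_0$ for the corresponding expectations.

\begin{thm}
\label{thm:power}
\leavevmode
\begin{description}
\item[(a)] For every $\alpha\in(0,1)$ there are $t$ and $K$, depending only on $\alpha$, such that the following holds for $n\ge4$ and $k=\lceil n/2\rceil$. The test that rejects when $n\cdot dCorr_n^{k,k}>t$ has asymptotic type $1$ error at most $\alpha$, and asymptotic power at least $1-\alpha$ if $nc^*\ge K$.
\item[(b)] For every $m$ there is $K_m$ such that, if $nc^*\le1$, every polynomial $T$ of degree at most $m$ in the distances satisfies
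\[
|E_1T-E_0T|\le K_m\,nc^*\sqrt{Var_0T}.
\]
\item[(c)] The total variation distance between $Q_1$ and $Q_0$ is at most $\frac32n\sqrt{c^*}$. Consequently, for any fixed rejection region whose boundary has Lebesgue measure zero, the asymptotic power exceeds the asymptotic type $1$ error by at most $\frac32n\sqrt{c^*}$.
\end{description}
\end{thm}

These comparisons hold for each alternative separately, with constants that do not depend on it. Part (c) includes every test based on the ranks of the distances. If any such test has a fixed advantage at sample size $n$, then by parts (a) and (c) the local correlation at the median scale has high power at sample size $O(n^2)$. Part (b), a calculation in the style of the low-degree method \cite{KWB}, shows that against polynomials of bounded degree the loss is only a constant factor.

\section{Examples}
\label{sec:ex}

In each example $X$ and $Y$ are uniform on unit spheres, of the same dimension except in the last one. The first three are instances of the construction in Appendix~\ref{app:ex} with a scalar $w$.

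\paragraph{Linear.} Let $X$ and $Y$ be the directions of $Z$ and $rZ+\sqrt{1-r^2}\,Z'$, for independent standard normal vectors $Z,Z'$. Then $R=r^2$, the global scale is optimal, and \Mgc~and \Dcorr~both tend to $r^2$.

\paragraph{Random sign.} Let $Y=\pm X$ with an independent fair sign. Then $R=\pm1$ with equal probabilities. \Dcorr~tends to zero, while $c(\frac12,\frac12)=(\pi-2)/(2\pi-2)\approx0.27$.

\paragraph{Rare subpopulation.} Let $Y=X$ with probability $\delta$, and let $Y$ be independent of $X$ otherwise. Then $c^*=\delta^2$. Two observations from the subpopulation have $U_{ij}=V_{ij}$. Rejecting when $\min|D^X_{ij}-D^Y_{ij}|\le\alpha/n^2$ therefore has asymptotic level at most $\alpha$, and high power once $n\delta$ is large. So the square root in Theorem~\ref{thm:power}(c) cannot be improved.

\paragraph{Unequal dimensions.} Suppose $p\to\infty$ and $q/p\to\infty$. Cauchy--Schwarz and $E(YY^{\mathsf T})=I/q$ give $\|E(XY^{\mathsf T}\mid S)\|^2\le1/(qP(S))$. By \eqref{eq:linear} and Theorem~\ref{thm:inverse}, the two distance matrices are asymptotically independent under \emph{every} coupling, including those in which $X$ is a function of $Y$.

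\section{Conclusion}
\label{sec:concl}

Two distance matrices with tails lighter than Poisson are close to a Gaussian block model of bounded size, whatever the dimension and the dependence. For homogeneous marginals the model reduces to one random vector. The local correlations record the law of its overlap, and \Mgc~is nonzero exactly when the limiting matrices are dependent.

Several questions remain. The proof of Theorem~\ref{thm:main} uses compactness and gives no explicit value of $M$, although the constants in Theorems~\ref{thm:scale} and~\ref{thm:inverse} are explicit. Sections~\ref{sec:pop} and~\ref{sec:power} fix $n$ before the dimension grows, so they do not rule out detecting weaker effects from samples that grow with the dimension. Marginals with clusters or hubs are covered by Theorem~\ref{thm:main}, but their labels can carry further dependence, and we have not determined how much of it \Mgc~sees. Finally, Theorem~\ref{thm:power}(a) concerns the median scale, and we have not analyzed the thresholded maximum of \cite{SPV}.

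\clearpage
\appendix
\begin{center}
{\large\bf APPENDIX}
\end{center}

\section{Proofs}
\label{app:proofs}

\subsection*{Theorem~\ref{thm:main}}

Write $\omega=(x,y)$. Center $\phi$ and $\psi$, and put
\begin{align*}
\xi(\omega,\omega')&=\ip{\phi(x)}{\phi(x')},& h_X(\omega)&=E(D^X\mid X=x),\\
\eta(\omega,\omega')&=\ip{\psi(y)}{\psi(y')},& h_Y(\omega)&=E(D^Y\mid Y=y).
\end{align*}
With $h=(h_X,h_Y)$, expanding the squares gives
\begin{equation}
\label{eq:split}
(D^X,D^Y)=h(\omega)+h(\omega')-(\xi,\eta).
\end{equation}
For each $m$ covered by \eqref{eq:tail}, Jensen's inequality bounds the $L^m$ norms of $h_X,h_Y$ by $\beta_m$, and hence those of $\xi,\eta$ by $3\beta_m$.

Given a partition, let $a,b$ be independent random labels. Define the irregularity of a kernel $f$ by
\[
\irr(f)=E\sup_{|g|,|g'|\le1}\big|E_{ab}\big[(f-E_{ab}f)\,g(\omega)g'(\omega')\big]\big|,
\]
where the supremum is taken separately for each pair of blocks. This is a seminorm. The first two lemmas are versions of the usual regularity and counting lemmas.

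\begin{lem}
\label{lem:reg}
Let $f_1,\ldots,f_L$ be kernels of $L^2$ norm at most $B$, and let $\delta>0$. Every partition with at most two blocks has a refinement, whose size is bounded in terms of $L,B,\delta$ alone, for which $\irr(f_l)\le\delta$ for all $l$.
\end{lem}

\begin{proof}
Suppose the current partition has $N$ blocks and $\irr(f_l)>\delta$. For each pair of blocks choose $g,g'$ so that the average in the definition exceeds $\delta$. They can be taken $\pm1$-valued. Refining by all these functions gives at most $N4^N$ blocks. The conditional expectation of $f_l$ given the two labels changes by more than $\delta$ in $L^1$, so its squared $L^2$ norm grows by more than $\delta^2$. Refinement never decreases any of the $L$ squared norms, and each is at most $B^2$. The process therefore stops within $LB^2/\delta^2$ steps.
\end{proof}

Suppose the theorem fails for some $\beta,n,\epsilon$. Then for every $\nu$ there are a distribution satisfying \eqref{eq:tail} for $m\le\nu$, and a prescribed event, for which no partition with at most $\nu$ blocks works. Start from that event and its complement, and apply Lemma~\ref{lem:reg} with $\delta=1/L$ to the kernels $h_X(\omega)$, $h_Y(\omega)$ and $\xi^j\eta^k$, $j+k\le L$. Let $L=L_\nu\to\infty$ so slowly that $2L\le\nu$ and there are at most $\nu$ blocks. For these partitions,
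\begin{equation}
\label{eq:regular}
\irr(f)\to0\ \text{ for every polynomial $f$ in }(\xi,\eta),\qquad E\|h-E_ah\|\to0 .
\end{equation}
We show that they work for large $\nu$, which is a contradiction.

Call a sequence of random variables \emph{bounded} if each of its absolute moments has a finite $\limsup$. Write $F\approx F'$ if $F-F'\to0$ in every $L^m$. A bounded sequence that tends to zero in probability is $\approx0$. Among bounded sequences, $\approx$ respects sums and products.

\begin{lem}
\label{lem:count}
Fix a finite simple graph, with a polynomial $f_{uv}$ in $(\xi,\eta)$ on each edge. Give the vertices random labels $a_v$ such that $(a_u,a_v)$ is distributed as $(a,b)$ for each edge $uv$. Given the labels, draw $\omega_v\sim P(\cdot\mid a_v)$ independently. Then
\[
E\Big[\prod_{uv}f_{uv}(\omega_u,\omega_v)\ \Big|\ \text{labels}\Big]\approx\prod_{uv}E_{a_ua_v}f_{uv}.
\]
\end{lem}

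\begin{proof}
On each edge, $(\omega_u,\omega_v)$ has law $P\otimes P$, so all factors and both sides are bounded. Replace the factors by their block means one at a time. Each step contributes a term
\[
E\big[(f_{uv}-E_{a_ua_v}f_{uv})F\mid\text{labels}\big],
\]
where $F$ has one factor for every other edge. Form $F_T$ by replacing a factor by zero when its absolute value exceeds $T\ge1$. By the H\"older and Markov inequalities this changes the term by $O(1/T)$ in $L^1$, uniformly for large $\nu$.

Let $e$ be the number of edges. Given the labels and all points other than $\omega_u,\omega_v$, the variable $F_T/T^e$ has the form $g(\omega_u)g'(\omega_v)$ with $|g|,|g'|\le1$. So the term has $L^1$ norm at most $T^e\irr(f_{uv})+O(1/T)$. Let $\nu\to\infty$ and then $T\to\infty$.
\end{proof}

Fix $t\in[0,1]$. Put $Z=(\sqrt t\,\phi(X),\sqrt{1-t}\,\psi(Y))$ and
\[
\zeta=\ip{Z}{Z'}=t\xi+(1-t)\eta .
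\]
Let $\kappa_k(a,b)$ be the $k$th cumulant of $\zeta$ under $E_{ab}$. For a partition $\pi$ of $\{1,\ldots,k\}$ put $c_\pi=(-1)^{|\pi|-1}(|\pi|-1)!$. The $k$th cumulant tensor of $Z$ in block $a$ is
\[
K_k(a)=\sum_\pi c_\pi\bigotimes_{I\in\pi}E_aZ^{\otimes I},
\]
where $Z^{\otimes I}$ occupies the tensor positions in $I$. It exists for $\nu\ge k$, because $\|\phi\|^2-2h_X$ and $\|\psi\|^2-2h_Y$ are constants. We need no uniform bound on its norm.

\begin{lem}
\label{lem:psd}
For every $k\ge1$, $\kappa_k(a,b)\approx\ip{K_k(a)}{K_k(b)}$. Consequently
\[
\liminf_\nu E\big[\kappa_{k_1}(a,b)\cdots\kappa_{k_j}(a,b)\big]\ge0\qquad\text{for all }k_1,\ldots,k_j\ge1 .
\]
\end{lem}

\begin{proof}
Fix two partitions $\pi,\pi'$ of $\{1,\ldots,k\}$. Given $a,b$, draw independent copies $Z_I$, $I\in\pi$, from block $a$, and $Z'_J$, $J\in\pi'$, from block $b$. Then
\begin{align*}
\Big\langle\bigotimes_{I\in\pi}E_aZ^{\otimes I},\bigotimes_{J\in\pi'}E_bZ^{\otimes J}\Big\rangle
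&=E\Big[\prod_{I,J}\ip{Z_I}{Z'_J}^{|I\cap J|}\ \Big|\ a,b\Big]\\
&\approx\prod_{I,J}E_{ab}\,\zeta^{|I\cap J|}
=\sum_{\tau\le\pi,\ \tau\le\pi'}\ \prod_{I\in\tau}\kappa_{|I|}(a,b).
\end{align*}
The middle step is Lemma~\ref{lem:count} for a complete bipartite graph with label $a$ on one side and $b$ on the other. The last step is the moment-cumulant formula, where $\tau\le\pi$ means that $\tau$ refines $\pi$.

Multiply by $c_\pi c_{\pi'}$ and sum. By M\"obius inversion, $\sum_{\pi\ge\tau}c_\pi$ equals one if $\tau$ has a single part and zero otherwise. Only $\kappa_k(a,b)$ survives. The second claim follows from
\[
E\prod_i\ip{K_{k_i}(a)}{K_{k_i}(b)}=\Big\|E\bigotimes_iK_{k_i}(a)\Big\|^2\ge0 .\qedhere
\]
\end{proof}

\begin{lem}
\label{lem:vanish}
For every $k\ge3$, $\kappa_k(a,b)\approx0$.
\end{lem}

\begin{proof}
Put $\Psi(u)=1+\sum_{m\ge1}(3\beta_mu)^m/m!$. Fix $\delta>0$. Since $m!\ge(m/e)^m$, the $m$th term is at most $(\delta u/\log m)^m$ for all large $m$. For large $u$, the terms with $m\ge e^{2\delta u}$ thus sum to at most one, and
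\begin{equation}
\label{eq:growth}
\log\Psi(u)=O(e^{2\delta u}\log u)\qquad\text{for every }\delta>0 .
\end{equation}

Any subsequence has a further subsequence along which the random sequence $(E_{ab}\zeta^m)_{m\ge0}$ converges in distribution, say to $(s_m)$. By boundedness, the expectations of all polynomials in these moments converge too. The Hankel matrices of $(s_m)$ are almost surely positive semidefinite, so by Hamburger's theorem the $s_m$ are the moments of a probability measure $\Lambda$. Moreover
\[
E\sum_{m\ge0}s_{2m}\frac{u^{2m}}{(2m)!}\le\Psi(u),
\]
so almost surely $\Lambda$ has an entire characteristic function. Let $\lambda_k$ be its cumulants. It suffices to show that $\Lambda$ is almost surely normal.

By Lemma~\ref{lem:psd}, every product of the $\lambda_k$ has non-negative mean. In the moment-cumulant formula for $Es_{2jk}$ we may therefore discard all partitions except those into $2j$ parts of size $k$:
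\[
Es_{2jk}\ge\frac{(2jk)!}{(2j)!\,(k!)^{2j}}\,E\lambda_k^{2j}.
\]
Multiplying by $u^{2jk}/(2jk)!$ and summing over $j$ gives $E\cosh(\lambda_ku^k/k!)\le\Psi(u)$. Jensen's inequality then yields
\[
E|\lambda_k|\,\frac{u^k}{k!}\le\log(2\Psi(u))\qquad\text{for all }k\ge1,\ u>0 .
\]

Let $F(u)=\sum_{k\ge1}|\lambda_k|u^k/k!$. The last bound at $2u$ gives $EF(u)\le\log(2\Psi(2u))$. By Markov's inequality and Borel--Cantelli, almost surely $F(j)\le j^2\log(2\Psi(2j))$ for all large integers $j$. Since $F$ is non-decreasing, it is finite everywhere, and \eqref{eq:growth} shows that $\log^+F(u)=o(u)$.

The characteristic function of $\Lambda$ therefore equals $\exp\{\sum_k\lambda_k(\mathbf{i}z)^k/k!\}$ on the whole plane. It has no zeros, and its modulus is at most $e^{F(|z|)}$. By Ostrovskii's theorem $\Lambda$ is normal.
\end{proof}

\begin{proof}[Completion of the proof]
By multilinearity, $\kappa_k(a,b)=\sum_j\binom kjt^j(1-t)^{k-j}\kappa_{j,k-j}(a,b)$, where the $\kappa_{j,k-j}$ are the joint cumulants of $(\xi,\eta)$ under $E_{ab}$. Applying Lemma~\ref{lem:vanish} at $k+1$ values of $t$ shows that all joint cumulants of order at least three are $\approx0$. Also
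\[
\ip{K_2(a)}{K_2(b)}=(t,1-t)\,\Gamma_{ab}\,(t,1-t)^{\mathsf T},
\]
so Lemma~\ref{lem:psd} at three values of $t$ shows that the conditional covariance matrix of $(\xi,\eta)$ is $\approx\Gamma_{ab}$.

Let $Q$ be the conditional law of the array $((\xi,\eta)(\omega_i,\omega_j))_{i<j\le n}$ given the sample labels. Let $Q'$ be the law of an array of independent normal vectors $N_{ij}$ with means $E_{a_ia_j}(\xi,\eta)$ and covariances $\Gamma_{a_ia_j}$. By the previous paragraph and Lemma~\ref{lem:count} for the complete graph, each moment of $Q$ is $\approx$ the corresponding moment of $Q'$.

For all $B,\delta>0$ there is $L$ with the following property: if a normal law has parameters bounded by $B$, and the moments of another law agree with its moments within $1/L$ up to degree $L$, then their Wasserstein distance $W_2$ is at most $\delta$. Otherwise, a subsequence of counterexamples with convergent parameters would contradict the method of moments. The parameters of $Q'$ are tight, so $W_2(Q,Q')\to0$ in probability. Since $W_2^2$ is at most twice the sum of the second moments, it is bounded, and $EW_2^2(Q,Q')\to0$.

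Couple optimally for each of the finitely many values of the labels, and set
\[
G_{ij}=(E\,d_X,E\,d_Y)+E_{a_i}h+E_{a_j}h-N_{ij}.
\]
This array follows the Gaussian block model. By \eqref{eq:regular} and boundedness, $h-E_ah\to0$ in $L^2$. So by \eqref{eq:split} the coupling error tends to zero, which is the desired contradiction.
\end{proof}

\subsection*{Theorem~\ref{thm:sharp}}

\begin{proof}
Testing on indicators gives $|E_{ab}f|\le\|f\|_{\op}/\sqrt{P(a)P(b)}$. This also holds when $f$ is a kernel in $X$ and the blocks depend on $(X,Y)$, by conditioning the indicators on $X$. Hence for any partition with at most $M$ blocks,
\begin{equation}
\label{eq:op}
E(E_{ab}f)^2\le M^2\|f\|_{\op}^2,\qquad E|E_{aa}f|\le M\|f\|_{\op}.
\end{equation}

Let $X$ be the indicator vector of a uniformly chosen $s$-element subset of $\{1,\ldots,s^2\}$. Put $N=\ip{X}{X'}$ and $d_X(x,x')=\frac\delta4\|x-x'\|^2$. Then
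\[
D^X=\tfrac\delta2(1-N)=-\tfrac\delta2\ip{X-EX}{X'-EX}.
\]
The $j$th factorial moment of $N$ is $(s)_j^2/(s^2)_j$, which is at most one and tends to one as $s\to\infty$. So $N$ converges to a Poisson variable $N_\infty$ of mean one. Also $EN^m$ is at most the $m$th Bell number, which is at most $(m/\log(m+1))^m$ by \cite{BT}. Thus \eqref{eq:tail} holds for all $m$. The nonzero eigenvalues of the covariance of $X$ all equal $1/(s+1)$, so $\|D^X\|_{\op}\le\delta/s$.

Suppose the conclusion of Theorem~\ref{thm:main} held. Take $\epsilon\to0$, and let $s\to\infty$ so fast that $M/s\to0$. By \eqref{eq:op} the block means of $D^X$ tend to zero. Then $1-N_\infty$ is a weak limit of mixtures of centered normal laws, and so has a symmetric distribution. This is false.
\end{proof}

\subsection*{Theorem~\ref{thm:overlap}}

\begin{proof}
\textbf{(a)}: Take $\beta_m=1+\limsup_\nu\max\{\|D^X\|_m,\|D^Y\|_m\}$. For fixed $n$ and $\epsilon$, Theorem~\ref{thm:main} applies for all large $\nu$. Let $n_\nu\to\infty$ and $\epsilon_\nu\to0$ so slowly that it still applies, and that $M$ times each of the four operator norms in the definition of homogeneity tends to zero. By \eqref{eq:op}, in probability,
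\[
E_{ab}D^X\to0,\qquad E_{ab}(D^X)^2\to1,\qquad E_{aa}(D^X)^2\to1,
\]
and likewise for $Y$. Comparing conditional second moments through the coupling shows that both diagonal entries of $\Gamma_{ab}$ tend to one in probability.

Double centering is an orthogonal projection, so $\|\Sigma_a^X\|^2\le E_{aa}(D^X)^2$. As $\Gamma_{aa}$ is positive semidefinite, $\|C_a\|^2\le\|\Sigma^X_a\|\|\Sigma^Y_a\|\le1+o_P(1)$. The vectors
\[
w^\nu_a=C_a/\max\{1,\|C_a\|\}
\]
therefore lie in the unit ball and satisfy $\ip{w^\nu_a}{w^\nu_b}-\ip{C_a}{C_b}\to0$ in probability. So for each $n$ the sample can be coupled with the overlap model $(U^\nu_{ij},V^\nu_{ij})$ directed by $w^\nu$, with the same labels, such that
\begin{equation}
\label{eq:couple}
(D^X_{ij},D^Y_{ij})-(U^\nu_{ij},V^\nu_{ij})\to0\quad\text{in probability.}
\end{equation}

Write $w^\nu$ in an eigenbasis of $E(w^\nu\otimes w^\nu)$, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of sum at most one. Along a subsequence its coordinates converge jointly in distribution to those of some $w$ in the unit ball of $\ell^2$. The coordinates beyond the $K$th contribute to the inner product of two copies a term with second moment $\sum_{k>K}\lambda_k^2\le1/K$, and the same holds for $w$. Hence the off-diagonal Gram arrays converge in distribution, and so do the overlap models.

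\textbf{(b)}: The construction is given in Appendix~\ref{app:ex}.
\end{proof}

\subsection*{Theorem~\ref{thm:map}}

\begin{proof}
Let $F^X_i$ be the conditional distribution function of $D^X_{ij}$ given $X_i$, and define $F^Y_i$ likewise. Integrating out $X''$ and $Y'''$ shows that $dCov^{\rho,\sigma}(X,Y)$ is the covariance of
\[
(D^X_{12}-h_X(\omega_1))\,\I(F_1^X(D^X_{12})\le\rho)\quad\text{and}\quad(D^Y_{12}-h_Y(\omega_2))\,\I(F_2^Y(D^Y_{12})\le\sigma).
\]
Here $\|h_X\|_2\le\|D^X\|_{\op}\to0$. The pair $(D^X_{12},D^X_{13})$ converges to two independent standard normal variables, so $EF^X_1(u)\to\Phi(u)$ and $EF^X_1(u)^2\to\Phi(u)^2$. By monotonicity, $\sup_u|F^X_1(u)-\Phi(u)|\to0$ in probability. The same holds for $Y$.

Write $(U,V)=(U_{12},V_{12})$. If $(\rho_\nu,\sigma_\nu)\to(\rho,\sigma)$, the continuous mapping theorem and the moment bounds give
\[
dCov^{\rho_\nu,\sigma_\nu}(X,Y)\to Cov(f_\rho(U),f_\sigma(V)).
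\]
The limit is continuous in $(\rho,\sigma)$, so the convergence is uniform. Taking $Y=X$ shows that the local variance tends to $Var\,f_\rho(U)$, which is positive for $\rho>0$. The series for $c$ now follows from Mehler's formula,
\begin{equation}
\label{eq:mehler}
E[H_j(U)H_k(V)\mid w_1,w_2]=R^j\,\I(j=k).
\end{equation}

Conversely, let $Q$ be the law of $(U,V)$. The function $c$ determines $E[f_\rho(U)f_\sigma(V)]$ for all $\rho,\sigma$, and hence the distribution function of the finite signed measure $uv\,Q(du,dv)$. Since $Q$ gives no mass to the axes, $c$ determines $Q$. By \eqref{eq:mehler} it determines all moments of the bounded variable $R$.
\end{proof}

\subsection*{Theorem~\ref{thm:scale}}

\begin{proof}
By \eqref{eq:theta} and Cauchy--Schwarz, $c(\rho,\sigma)^2\le c(\rho,\rho)\,c(\sigma,\sigma)$, so the maximum is attained on the diagonal. There $c$ is a weighted average of the moments $ER^j$, whence $c^*\le\theta$. Since $r^j-r\le2\max\{-r,0\}$ on $[-1,1]$, also $c^*-ER\le2E\max\{-R,0\}$.

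The function $f_{1/2}(u)=(u-|u|)/2$ has variance $v=(\pi-1)/(2\pi)$. Its first two Hermite coefficients are $1/2$ and $-1/(2\sqrt\pi)$. Dropping the other terms of the series gives
\[
c(\tfrac12,\tfrac12)\ge\frac{\pi\,ER+ER^2}{2\pi-2}.
\]
The right side is at least $\theta/(2\pi-2)$, and it exceeds $ER$ when $ER^2>(\pi-2)ER$.
\end{proof}

\subsection*{Theorem~\ref{thm:inverse}}

\begin{proof}
Let $S$ be events with $\liminf P(S)>0$. Under the conditional law given $S$, the row means of $D^X$ have $L^2$ norm at most $\|D^X\|_{\op}/P(S)\to0$, so double centering is negligible. Similarly $E((D^X)^2\mid S\times S)\to1$. The same holds for $Y$, and hence
\[
dCorr(X,Y\mid S)=E(D^XD^Y\mid S\times S)+o(1).
\]
Together with \eqref{eq:sphere} below, this proves \eqref{eq:linear}.

Take the partitions and vectors $w^\nu$ from the proof of Theorem~\ref{thm:overlap}, and let $R^\nu$ be the overlap of $w^\nu$. By \eqref{eq:couple}, \eqref{eq:mehler} and the moment bounds, $E(R^\nu)^j\to ER^j$ for each $j$, whichever partitions were chosen. If $S$ is a union of blocks, \eqref{eq:couple} also gives
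\begin{equation}
\label{eq:cond}
dCorr(X,Y\mid S)=E(R^\nu\mid S\times S)+o(1)=\|E(w^\nu\mid S)\|^2+o(1).
\end{equation}

\textbf{(a)}: Let $\lambda_1$ be the top eigenvalue of $E(w^\nu\otimes w^\nu)$, with unit eigenvector $e$. Then $\lambda_1\ge\|Ew^\nu\|^2=ER^\nu$ and $\lambda_1\ge\sum_k\lambda_k^2=E(R^\nu)^2$. So $\liminf\lambda_1\ge\theta\ge c^*$. The variable $T=\ip{w^\nu}{e}$ has $|T|\le1$ and $ET^2=\lambda_1$, which forces $P(T^2\ge\lambda_1/2)\ge\lambda_1/2$. After a choice of sign for $e$, the event $S=\{T\ge\sqrt{\lambda_1/2}\}$ has probability at least $\lambda_1/4$. It satisfies $\|E(w^\nu\mid S)\|^2\ge\lambda_1/2$, and \eqref{eq:cond} applies.

\textbf{(b)}: Choose the partitions so that $S_\nu$ is a union of blocks. By Jensen's inequality, $E(R^\nu)^2\ge P(S_\nu)^2\{E(R^\nu\mid S_\nu\times S_\nu)\}^2$. So $ER^2\ge s^2r^2$ by \eqref{eq:cond}, and Theorem~\ref{thm:scale}(a) gives the claim.

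\textbf{(c)}: By Theorem~\ref{thm:scale}(a), $c^*=0$ if and only if $R=0$ almost surely. In that case the two arrays are independent. Conversely, independence gives $ER^2=E[H_2(U)H_2(V)]=0$.
\end{proof}

\subsection*{Theorem~\ref{thm:power}}

\begin{proof}
\textbf{(a)}: The sample local covariances are unchanged when a constant is added to all off-diagonal distances. They are continuous away from ties within a column, which have probability zero in the limit. So they converge in distribution to the same statistics of the arrays $U,V$, extended symmetrically.

Put $g(u)=\min\{u,0\}+(2\pi)^{-1/2}$, which has mean zero and variance $v=(\pi-1)/(2\pi)$. Put $\gamma=E[g(U_{12})g(V_{12})]=v\,c(\frac12,\frac12)$. By Theorem~\ref{thm:scale}, $\gamma\ge\theta/(4\pi)$. We claim that in every overlap model, with an absolute constant,
\begin{equation}
\label{eq:conc}
E\,|dCov_n^{k,k}-\gamma|=O\big(1/n+\sqrt{\theta/n}\big).
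\end{equation}

Let $f$ be square integrable under the standard normal law, and let $\hat f_m,\hat g_m$ denote Hermite coefficients. By \eqref{eq:mehler} and \eqref{eq:theta},
\begin{equation}
\label{eq:proj}
\big|E[f(U_{ij})g(V_{ij})\mid w_j]\big|=\Big|\sum_{m\ge1}\hat f_m\hat g_m\ip{w_j^{\otimes m}}{Ew^{\otimes m}}\Big|\le\|f\|_2\sqrt\theta .
\end{equation}
The terms $g(U_{ij})g(V_{ij})$ are independent on disjoint pairs. By \eqref{eq:proj}, two of them that share one index have covariance at most $\theta$. So their average has mean $\gamma$ and variance $O(n^{-2}+\theta/n)$. It remains to compare $dCov_n^{k,k}$ with this average.

The off-diagonal entries in column $j$ of $U$ are \emph{iid} standard normal. Let $\bar U_j$ be their mean and $q_j$ their $(k-1)$th smallest value, and let $\Delta_j=|\#\{i:U_{ij}\le0\}-(k-1)|$. The $L^4$ norms of $\bar U_j$, of the central order statistic $q_j$, and of $\Delta_j/n$ are $O(n^{-1/2})$. We have $A^k_{ij}+(2\pi)^{-1/2}=g(U_{ij})+e_{ij}$, where
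\[
e_{ij}=-\bar U_j\I(U_{ij}\le0)+e'_{ij},\qquad e'_{ij}=(U_{ij}-\bar U_j)\big(\I(U_{ij}\le q_j)-\I(U_{ij}\le0)\big).
\]
In column $j$, the term $e'_{ij}$ is nonzero for at most $\Delta_j$ indices. At those indices $|U_{ij}|\le|q_j|$ and $|e'_{ij}|\le|q_j|+|\bar U_j|$. In particular $\|e_{ij}\|_2=O(n^{-1/2})$. Decompose $B^k$ in the same way.

The constant shifts do not change the sample covariance. By Cauchy--Schwarz, the product of the two shifted sample means is $O(1/n)$ in $L^1$, and so is the average product of the two errors. Two cross terms remain, and by symmetry it suffices to bound $\Eh[e_{ij}g(V_{ij})]$. Given $U$ and all the $w_i$, the mean of $|g(V_{ij})|$ is at most $2+|U_{ij}|$. Therefore
\[
E\big|\Eh[e'_{ij}g(V_{ij})]\big|\le E\Big[\frac{\Delta_1}{n-1}(|q_1|+|\bar U_1|)(2+|q_1|)\Big]=O(1/n).
\]
Given $w_j$, the variables $\I(U_{ij}\le0)g(V_{ij})$, $i\ne j$, are \emph{iid}. By \eqref{eq:proj} their average has $L^2$ norm $O(n^{-1/2}+\sqrt\theta)$. Multiplying by $\bar U_j$ gives $O(1/n+\sqrt{\theta/n})$ in $L^1$. This proves \eqref{eq:conc}.

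Under independence $\theta=\gamma=0$, and rejection implies $n\cdot dCov_n^{k,k}\ge t/10$. By \eqref{eq:conc} this has limiting probability $O(1/t)$, which fixes $t$. Next, \eqref{eq:conc} with $R=1$ shows that both sample local variances equal $v+O(n^{-1/2})$ in $L^1$, where $v\approx0.34$. If $nc^*\ge K\ge1$, then $n\ge n\theta\ge K$. With probability $1-O(K^{-1/2})$, both variances then lie in $(0.3,0.4)$ and $dCov_n^{k,k}>\theta/(8\pi)$. These conditions are open, and they imply rejection once $K>8\pi t$. Taking $K$ large proves the claim.

\textbf{(b)}: For a loopless multigraph $G$ on $\{1,\ldots,n\}$ with multiplicities $G_{ij}$, put $H_G(U)=\prod_{i<j}H_{G_{ij}}(U_{ij})$. The products $H_G(U)H_{G'}(V)$ form an orthonormal basis under $Q_0$. By \eqref{eq:mehler}, their mean under $Q_1$ is zero unless $G=G'$, when it equals
\[
t(G)=E\prod_{i<j}\ip{w_i}{w_j}^{G_{ij}}.
\]
Expand each inner product in coordinates. Then $t(G)$ is a contraction of the tensors $Ew^{\otimes\deg(i)}$, one for each non-isolated vertex, in which every index occurs in exactly two tensors. Repeated Cauchy--Schwarz \cite{Finner} bounds such a contraction by the product of the norms. By \eqref{eq:theta}, $t(G)^2\le\theta^j$ if $G$ has $j$ non-isolated vertices.

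For $j\le m$, the number of multigraphs on $j$ given vertices with at most $m/2$ edges is bounded by a constant $N_m$. Expanding $T$ in the basis gives
\[
|E_1T-E_0T|^2\le Var_0(T)\,N_m\sum_{j=2}^m(n\theta)^j .
\]
Now use $\theta\le(2\pi-2)c^*$ and $nc^*\le1$.

\textbf{(c)}: The squared Hellinger affinity between the standard bivariate normal laws with correlations $r$ and $0$ is $(1-r^2)^{1/2}/(1-r^2/4)\ge1-r^2$. Affinities multiply over independent entries, and the squared total variation is at most one minus the squared affinity. Given the $w_i$, the squared total variation from $Q_0$ is thus at most $\sum_{i<j}\ip{w_i}{w_j}^2$. By convexity,
\[
TV(Q_1,Q_0)^2\le\binom n2ER^2\le(\pi-1)n^2c^*\le\tfrac94n^2c^* .
\]
For a rejection region $\mathcal R$, the portmanteau theorem bounds the asymptotic power by $Q_1(\overline{\mathcal R})\le Q_0(\overline{\mathcal R})+TV(Q_1,Q_0)$. If the boundary of $\mathcal R$ is null, then $Q_0(\overline{\mathcal R})$ is the asymptotic type $1$ error.
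\end{proof}

\section{Marginals and Dependence Constructions}
\label{app:ex}

\paragraph{Homogeneous marginals.} Let $X=Z/\|Z\|\in\Real^p$, where $Z$ is either uniform on $\{-1,1\}^p$ or centered normal with bounded condition number. Put $T=\ip{X}{X'}$. Then $\sqrt p\,T$ is centered and uniformly sub-Gaussian, with variance of order one. Since $\|X-X'\|=\sqrt2-T/\sqrt2+O(T^2)$ uniformly on $|T|\le1$,
\begin{equation}
\label{eq:sphere}
D^X=-T/\sqrt{ET^2}+o(1)\quad\text{in every }L^m .
\end{equation}
On the sphere and the cube, $ET^2=1/p$. In the normal case we may rotate so that $Z$ has independent coordinates. The central limit theorem across coordinates then shows that the $D^X_{ij}$ converge, with all moments, to independent standard normal variables. Finally, a symmetric kernel satisfies
\[
\|f\|_{\op}^4\le E[f(X_1,X_2)f(X_2,X_3)f(X_3,X_4)f(X_4,X_1)],
\]
because the right side is the sum of the fourth powers of its eigenvalues. For $f=D^X$ and $f=(D^X)^2-1$ this tends to zero, which proves homogeneity.

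\paragraph{Couplings with a prescribed overlap.} First let $w$ lie in the unit ball of $\Real^K$. We represent it by anticommuting matrices, as in \cite{Tsirelson}. For $k=1,\ldots,K$ put
\[
J_k=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(k-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(K-k)},\qquad J(w)=\sum_kw_{[k]}J_k .
\]
The $J_k$ are symmetric, orthogonal and pairwise anticommuting. Hence $J(w)^2=\|w\|^2I$ and $tr(J(w)J(w'))=2^K\ip{w}{w'}$. Let $p=2^KN$, and let $Z,W$ be independent standard normal vectors in $\Real^p$, independent of $w$. Set
\[
\tilde Z=(I_N\otimes J(w))Z+\sqrt{1-\|w\|^2}\,W,\qquad X=\frac{Z}{\|Z\|},\qquad Y=\frac{\tilde Z}{\|\tilde Z\|}.
\]
Given $w$, the vector $\tilde Z$ is standard normal, so both marginals are uniform on the sphere.

Given $w_1,\ldots,w_n$, the array of pairs $(\ip{Z_i}{Z_j},\ip{\tilde Z_i}{\tilde Z_j})/\sqrt p$ is a normalized sum of $N$ \emph{iid} centered arrays. Distinct pairs are uncorrelated, and each pair has unit variances and covariance $\ip{w_i}{w_j}$. As $N\to\infty$, the central limit theorem and \eqref{eq:sphere} give the overlap model directed by $w$. For general $w\in\ell^2$, keep its first $K$ coordinates and let $K\to\infty$ slowly enough with $N$. This proves Theorem~\ref{thm:overlap}(b).

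\end{document}
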